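# The Minimax Regret of Empirical Bayes Classification in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a Gaussian classifier with $p$ features and $n$ observations per class can match an oracle that knows the normalized mean differences up to their order. No sparsity, boundedness or signal strength is assumed. For independent features with known variances, the minimax regret has exact order $\min\{1,(\log p)^{3/4}/\sqrt n\}$. Unknown variances add the term $(\log p)^2/n$. Empirical Bayes classification is therefore uniformly optimal if and only if $n\gg(\log p)^{3/2}$ in the first case and $n\gg(\log p)^2$ in the second. Below these thresholds the oracle can be almost perfect while no classifier beats random guessing. We also express the oracle's error through the compound estimation risk. The upper bounds are attained by an Independence Rule whose guarantee extends to unknown correlation.

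## 1. Introduction

Classification from a small sample with many thousands of features is routine in genomics and text analysis. Most features carry little information, and the classifier must learn how much weight each one deserves.

We observe $n$ vectors from each of two equally likely classes $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$. Put $\mu=(\mu_1+\mu_2)/2$, $d=\mu_1-\mu_2$, $D=\operatorname{diag}(\Sigma)$ and $R=D^{-1/2}\Sigma D^{-1/2}$. Let $\hat\mu,\hat d,\hat D$ be the usual sample versions, with pooled variances. The normalized mean difference and the signal strength are
$$\eta=\sqrt{n/2}\,D^{-1/2}d,\qquad C_p=d^tD^{-1}d=2\|\eta\|^2/n .$$

Fisher's rule fails when $p\gg n$ (Bickel and Levina, 2004). An Independence Rule ignores the correlations and assigns $X$ to class 1 when $(X-\hat\mu)^t\hat D^{-1/2}\hat\eta>0$. It too can fail unless $\hat\eta$ is regularized (Fan and Fan, 2008).

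Empirical Bayes methods regularize by learning the distribution of the coordinates of $\eta$. Classifiers of this kind were proposed by Greenshtein and Park (2009), Efron (2009), Dicker and Zhao (2016) and Kim et al. (2022). Ouyang and Liang (2017) asked whether a good empirical Bayes estimator gives an optimal classifier. Their result concerns sparse $\eta$, with $\log p=o(n)$ and an estimation error negligible compared with $\|\eta\|^2$. It leaves open the case of weak features, where the estimation error is not negligible and shrinkage matters most.

For weak features, Donoho and Jin (2009), Ingster et al. (2009) and Fan et al. (2013) found the boundary between possible and impossible classification in particular sparse models. Those results do not give the best error for a general $\eta$.

The natural benchmark for a general $\eta$ is the permutation oracle of Hannan and Robbins (1955). Under squared error, regret against this and related oracles has been studied closely (Jiang and Zhang, 2009; Greenshtein and Ritov, 2009; Polyanskiy and Wu, 2021; Liang and Han, 2025; Chen and Wu, 2026). For means of size $\sqrt{\log p}$, the worst-case total regret in estimation is at least of order $(\log p)^2$, and it grows further for larger means. Worst-case estimation bounds therefore cannot give the first threshold below.

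In this paper we find the minimax classification regret against this oracle, up to absolute constants, for all $n$ and $p$. The usual condition $\log p=o(n)$ is not enough. The right condition is $\log p=o(n^{2/3})$ for known variances and $\log p=o(n^{1/2})$ for unknown variances.

Section 2 states the results and Section 3 constructs the classifier. Section 4 describes the configurations behind the lower bounds, and Section 5 concludes. Proofs are in the appendices.

## 2. Estimation Error, Oracle Error and Regret

Throughout, $n,p\ge3$ and $L=\log p$. Let $\theta=(\mu_1,\mu_2,\Sigma)$. The error $W(\hat\delta,\theta)$ of a possibly randomized classifier is its misclassification probability, averaged over the training data. We write $\iota=0$ if classifiers may use $D$ and $\iota=1$ if they may not, and set
$$r_\iota=\frac{L^{3/4}}{\sqrt n}+\iota\,\frac{L^2}{n}.$$

**Definition 1.** The *oracle error* $W^*(\eta)$ is the Bayes error when $\mu=0$ and $\Sigma=I$ are known and the normalized mean difference is a uniformly random permutation of the known vector $\eta$.

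The oracle uses the training data and need not be linear. By symmetrization, $W^*(\eta)$ is also the least error at $\eta$ of any classifier that is invariant under relabeling the centered, standardized features, even one designed for this $\eta$.

**Definition 2.** The *minimax regret* is
$$\mathcal R_\iota(n,p)=\inf_{\hat\delta}\ \sup_{\theta:\ \Sigma\text{ diagonal}}\{W(\hat\delta,\theta)-W^*(\eta)\}.$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $G$ be the empirical distribution of $\eta_1,\dots,\eta_p$, let $f=\phi*G$, and let $m(y)=y+f'(y)/f(y)$ be the posterior mean under $G$. For $Y\sim N(\eta,I)$, the least estimation error of a coordinatewise rule is $\varepsilon(\eta)=\sum_jE\{m(Y_j)-\eta_j\}^2$. We call
$$S=S(\eta)=\|\eta\|^2-\varepsilon(\eta)=p\int m^2f$$
the *learnable signal*. Note that $S/(2n)=\{C_p-2\varepsilon(\eta)/n\}/4$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\eta\in\mathbb R^p$,*
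$$\Big|W^*(\eta)-\Phi\Big(-\tfrac12\sqrt{C_p-2\varepsilon(\eta)/n}\Big)\Big|\le Cr_0 .$$

With $\theta$ known, the Bayes error is $\Phi(-\sqrt{C_p}/2)$. So the estimation error is simply subtracted from the signal. The next theorem shows that this error can be reached from the data.

**Theorem 2.** *Let $\hat\delta_{\rm EB}$ be the classifier of Section 3. For $\iota\in\{0,1\}$ and every $\theta$ with $\lambda_{\max}(R)\le\lambda$,*
$$W(\hat\delta_{\rm EB},\theta)\le\Phi\Big(-\frac{\sqrt{C_p-2\varepsilon(\eta)/n}}{2\sqrt\lambda}\Big)+C(\lambda)\,r_\iota .$$
*The classifier does not depend on $\lambda$, and $R$ may be singular.*

Our main result is that the remainder cannot be improved.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $\iota\in\{0,1\}$ and all $n,p$,*
$$c\min(1,r_\iota)\le\mathcal R_\iota(n,p)\le C\min(1,r_\iota).$$
*If $n\to\infty$ and $r_\iota\to\infty$, then $\mathcal R_\iota(n,p)\to1/2$. The lower bounds remain true if $\mu=0$ is known and all variances lie in $[1/2,2]$.*

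**Remark 1.** *The transition is from no loss to total loss.* With known variances the regret tends to $0$ if $n\gg L^{3/2}$, and to $1/2$ if $1\ll n\ll L^{3/2}$. With unknown variances the same happens at $L^2$. This does not contradict Ouyang and Liang (2017), whose condition on the estimation error excludes our examples.

**Remark 2.** *The factor $\lambda$ is sharp when $\lambda$ is an integer.* Repeat each of $p/\lambda\ge3$ independent features $\lambda$ times. Then $\lambda_{\max}(R)=\lambda$, and the distinct features have learnable signal $S/\lambda$. By Theorem 1, no classifier improves on the leading term of Theorem 2 by more than $Cr_0$ for all orderings.

**Remark 3.** *Theorem 3 also holds for random effects.* Suppose the $\eta_j$ are i.i.d. from an arbitrary prior, and the oracle knows $\mu$, $\Sigma$ and that prior. This oracle is weaker than ours, so the upper bound persists. The lower bounds are proved against this weaker oracle.

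## 3. A Linear Classifier Based on Unbiased Risk Estimation

### 3.1 Regularized Priors

Put $\rho=p^{-5}$. For a finitely supported distribution $H$, let $f_H=\phi*H$ and
$$g_H(y)=y+\frac{f_H'(y)}{f_H(y)+\rho}.$$
This is the posterior mean under $H$ plus $\rho$ times Lebesgue measure. It is a smooth version of the regularized rule in Zhang (2005) and Jiang and Zhang (2009). Let $\mathcal G$ be the set of all $g_H$.

### 3.2 Fitting the Prior

Let $\nu=2n-2$. If $\iota=0$, take $\hat D=D$. The coordinates of $T=\sqrt{n/2}\,\hat D^{-1/2}\hat d$ are then $z$-scores for $\iota=0$ and $t$-statistics for $\iota=1$. Define
$$k_g=g'\quad(\iota=0),\qquad k_g(y)=\nu\int_1^\infty g'(uy)\,u^{1-\nu}\,du\quad(\iota=1),$$
$$\hat A(g)=\sum_j\{T_jg(T_j)-k_g(T_j)\},\qquad \|g\|_T^2=\sum_jg(T_j)^2,\qquad \hat Q(g)=2\hat A(g)-\|g\|_T^2 .$$
Let $\hat S$ be the supremum of $\hat Q$ over $\mathcal G\cup\{0\}$, so that $0\le\hat S\le\|T\|^2$. Choose $\hat g\in\mathcal G\cup\{0\}$ with $\hat Q(\hat g)\ge\hat S-1$. A measurable choice exists because rational atoms and weights suffice.

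For $\iota=0$ this minimizes the risk estimate of Stein (1981) over priors, as in Zhao (2021) and Ghosh et al. (2025). For $\iota=1$, the formula for $k_g$ is a form of the chi-square identity of Efron and Morris (1976). It avoids treating the $t$-statistics as normal.

### 3.3 The Classifier

Let $Z_0$ be an independent standard normal variable. The rule $\hat\delta_{\rm EB}$ assigns $X$ to class 1 if and only if
$$(X-\hat\mu)^t\hat D^{-1/2}\hat\eta+L^{3/4}Z_0>0,\qquad\hat\eta_j=\hat g(T_j).$$
The random intercept keeps the error near $1/2$ when the fitted weights are only noise.

## 4. Least Favorable Configurations

The explanations in this section are informal. Appendix A contains the proofs.

**Configuration 1 (unknown effect sizes).** Let $\Lambda=\min(L,n)$ and $K=\lfloor\sqrt\Lambda/20\rfloor$. For integers $K<k\le2K$, draw independent Bernoulli$(\pi)$ variables $\omega_k$. Given $\omega$, the $\eta_j$ are i.i.d., equal to $k$ with probability $\omega_kp^{-1/2}e^{-k^2/2}$ and to $0$ otherwise. Take $\mu=0$ and $\Sigma=I$.

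For $n\ge L$ there are about $\sqrt L$ effect sizes, each at the edge of detectability. Each active size adds about $L$ to $S$. Only the oracle knows which sizes are active, so a signal of order $L^{3/2}$ is hidden. This matters unless $n\gg L^{3/2}$. A factor $L^{3/2}$ also occurs in the estimation upper bounds of Zhang (2005).

**Configuration 2 (unknown variances).** Let $t^2=L/200$ and $z=1+L^2/n$. The $\eta_j$ are i.i.d., equal to $t$ with probability $\epsilon=z\sqrt{2n/p}\;t^{-1}e^{-t^2/2}$ and to $0$ otherwise. Take $\mu=0$, and let $\Sigma$ be diagonal with independent entries distributed as $n/\chi^2_n$.

The useful scores have size $\sqrt L$. A relative error $n^{-1/2}$ in a standard deviation changes their log likelihood ratios by about $L/\sqrt n$. This matters unless $n\gg L^2$.

## 5. Discussion

We have expressed the oracle error through the estimation error, constructed a classifier that attains it, and found the exact sample size at which this is possible. The second threshold measures the cost of estimating variances that the oracle knows.

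Several questions remain. Our bounds concern differences of errors, so they give a ratio tending to one only when $W^*\gg r_\iota$. We do not provide an efficient algorithm for $\hat g$, and we do not know whether maximum likelihood or Dirichlet process classifiers reach the same thresholds. Non-Gaussian noise is also left open.

## Appendix A. Proofs of the Three Theorems

Put $b=\sqrt L$, $\kappa=L^{3/4}$ and $h=1/(2n)$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. Constants are absolute, except in Lemma 2 and Theorem 2 and their proofs, where they may depend on $\lambda$. Lemmas 1 and 2 are proved in Appendix B.

For a bounded random vector $\vartheta$ and an independent Brownian motion $B$, put $Y^t=t\vartheta+B^t$ and $m^t=E(\vartheta\mid Y^t)$. We use the standard identities
$$\frac{d}{dt}I(\vartheta;Y^t)=\tfrac12E\|\vartheta-m^t\|^2,\qquad\frac d{dt}E\|m^t\|^2=E\|\operatorname{Cov}(\vartheta\mid Y^t)\|_F^2 .\tag{1}$$
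Here $I$ is mutual information. The first identity is from Guo et al. (2005). The second is the Itô isometry applied to the filtering equation.

**Lemma 1.** *Let $\vartheta$ be a uniformly random permutation of $\eta$, and let $\bar S_t=E\|m^t\|^2$. For $0\le\tau\le2/L$,*
$$S\le\bar S_{1+\tau}\le S+C(L\tau S+\kappa\sqrt S+\kappa^2).$$

### Proof of Theorem 1

The upper bound on $W^*$ follows from Theorem 2 with $\iota=0$ and $\lambda=1$, applied to each permutation of $\eta$.

For the lower bound we may assume $r_0\le1$. Put $x=S/n$ and $\tau=r_0/L$, so that $h\le\tau\le1/L$. Lemma 1 gives
$$(\bar S_{1+2\tau}-S)/n\le C(r_0x+r_0\sqrt x+r_0^2).\tag{2}$$
Since $\bar S$ is nondecreasing, $\int_1^{1+\tau}(\bar S_{t+h}-\bar S_t)\,dt\le h(\bar S_{1+2\tau}-S)$. Fix $t\in[1,1+\tau]$ with $\bar S_{t+h}-\bar S_t\le(h/\tau)(\bar S_{1+2\tau}-S)$.

The oracle's training data reduce to $Y^1$. Giving it $Y^t$ can only help. The test vector is $X\sim N(\pm\sqrt h\,\vartheta,I)$, with the sign given by the label. Let $P$ be the joint law of the label, $Y^t$ and $X$. Let $Q$ be the law obtained by drawing $X$ from $N(\pm\sqrt h\,m^t,I)$ instead. By (1) and (2),
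$$\mathrm{KL}(P\|Q)=\tfrac h2E\|\vartheta-m^t\|^2-\{I(\vartheta;Y^{t+h})-I(\vartheta;Y^t)\}=\tfrac12\int_t^{t+h}(\bar S_s-\bar S_t)\,ds\le\frac{CL(1+x)}n .$$

Under $Q$, every rule has error at least $E\Phi(-\sqrt h\|m^t\|)$. By Jensen's inequality this is at least $w:=\Phi(-\sqrt{h\bar S_t})$. Every event $F$ satisfies $(\sqrt{P(F)}-\sqrt{Q(F)})^2\le\mathrm{KL}(P\|Q)$. Hence
$$W^*\ge w-2\sqrt{w\,\mathrm{KL}(P\|Q)}\ge w-Cr_0,$$
where we used $w\le e^{-x/4}$. Finally, (2) gives $\sqrt{\bar S_t/n}\le\sqrt x+Cr_0(1+\sqrt x)$. Therefore
$$w\ge\Phi(-\sqrt{x/2})-Cr_0(1+\sqrt x)e^{-x/4}\ge\Phi(-\sqrt{x/2})-Cr_0.\qquad\blacksquare$$

### Proof of Theorem 2

We may assume $S>0$ and $n\ge L^{3/2}$. If $\iota=1$, we may also assume $n\ge C_0L^2$ for a large absolute constant $C_0$. In the other cases the claim is trivial.

Write $T_j=a_jY_j$, where $Y=\eta+Z$, $Z\sim N(0,R)$ and $a_j=(D_{jj}/\hat D_{jj})^{1/2}$. The vectors $Y$, $a$ and $\hat\mu$ are independent. Put $A(g)=\sum_j\eta_ja_jg(T_j)$ and $\gamma=1+\sqrt{S/n}$.

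**Lemma 2.** *Under these assumptions:*

*(a) $E\max_j|a_j-1|\le Cb/\sqrt n$.*

*(b) There is a random variable $\Xi$ with $\|\Xi\|_2\le C\kappa\gamma$ such that $|\hat A(g)-A(g)|\le\Xi\,(\|g\|_T^2+\kappa^2)^{1/2}$ for all $g\in\mathcal G$.*

*(c) $E(\sqrt S-\sqrt{\hat S})_+\le C(b\gamma+\iota\sqrt S\,L^2/n)$.*

Put $A=A(\hat g)$, $N^2=\|\hat g\|_T^2+\kappa^2$ and $\alpha=\sqrt{1+h}\,(1+\max_j|a_j-1|)$. Given $Y$ and $a$, the score of $\hat\delta_{\rm EB}$ is normal with mean $\pm\sqrt hA$ and variance $\varsigma^2\in[\kappa^2,\lambda\alpha^2N^2]$. Thus $W=E\Phi(-\sqrt hA/\varsigma)$.

The choice of $\hat g$ gives $2\hat A(\hat g)\ge N^2+\hat S-2\kappa^2$. With Lemma 2(b), this yields
$$A\ge N(\sqrt S-\Gamma)\quad\text{and}\quad A\ge-\kappa^2-\Xi^2/2,\qquad\text{where }\Gamma=(\sqrt S-\sqrt{\hat S})_++\kappa+\Xi .$$
Let $z=\sqrt{hS/\lambda}$ and $u=\Gamma/\sqrt S+\alpha-1$. Then
$$\Phi(-\sqrt hA/\varsigma)\le\Phi\big(-z(1-u)_+\big)+\min\Big\{1_{\{\Gamma>\sqrt S\}},\ \frac{\kappa^2+\Xi^2}{\kappa\sqrt n}\Big\}.$$

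The first term is at most $\Phi(-z)+C\min(1,z)u$. Lemma 2 gives $Eu\le C(\kappa\gamma/\sqrt S+r_\iota)$, and $\min(1,z)\gamma/\sqrt S\le C/\sqrt n$. So the first term has mean at most $\Phi(-z)+Cr_\iota$.

For the second term, use $P(\Gamma>\sqrt S)\le E\Gamma/\sqrt S\le Cr_\iota$ if $S\ge n$. If $S<n$, use $E\Xi^2\le C\kappa^2$. $\blacksquare$

### Proof of Theorem 3

The upper bound follows from Theorems 1 and 2, and a coin toss shows $\mathcal R_\iota\le1/2$. For the lower bounds we average $W-W^*$ over a prior.

We bound $W^*$ through the rule $\operatorname{sign}\sum_jg(Y_j)X_j$, applied to standardized features. For each fixed $g$ this rule is permutation invariant, so
$$W^*(\eta)\le E\{\Phi(-\sqrt hM)\mid\eta\},\qquad M=\frac{\sum_j\eta_jg(Y_j)}{\{\sum_jg(Y_j)^2\}^{1/2}},\tag{3}$$
with $M=0$ if $g=0$.

**Step 1: bounded $K$.** Take $\eta=\pm p^{-1/2}(1,\dots,1)$ with a fair sign. The oracle error is $\Phi(-\sqrt h)$. Without the sign, the Bayes rule uses the sign of $(\sum_jY_j)(\sum_jX_j)$. Its error exceeds the oracle's by $\Phi(-1)\{1-2\Phi(-\sqrt h)\}\ge c/\sqrt n$. This proves the bound for $\mathcal R_0$ when $\min(L,n)$ is bounded. From now on, $K$, and hence $p$, exceeds a large constant.

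**Step 2: all classifiers in Configuration 1.** Let $\mathcal K(t)$ be the Kullback–Leibler divergence of the law of $\sqrt t\,\eta+Z$ from $N(0,I)$. By (1), $\mathcal K$ is convex. Take $t=1+1/\Lambda$ and an independent copy $\omega'$ of $\omega$. Since $kl\le\Lambda/100$, the second moment of the likelihood ratio is
$$E\Big\{1+\frac1p\sum_{k,l}\omega_k\omega_l'e^{-(k^2+l^2)/2}(e^{tkl}-1)\Big\}^p\le E\exp\Big(2\sum_{k,l}\omega_k\omega'_le^{-(k-l)^2/2}\Big).$$
The coefficient of each $\omega_k$ in the exponent is at most $6$. Averaging over $\omega$ gives at most $\exp(C\pi\sum_l\omega_l')$. Averaging this over $\omega'$ gives at most $\exp(C\pi^2K)$. Hence $\mathcal K(1+1/\Lambda)\le C\pi^2K$.

Put $x=K^3/n$. Under either label, the divergence of the law of $(Y,X)$ from $\operatorname{law}(Y)\otimes N(0,I)$ equals $\mathcal K(1+h)-\mathcal K(1)$. By convexity this is at most $h\Lambda\,\mathcal K(1+1/\Lambda)\le C\pi^2x$. By Pinsker's inequality, every classifier has average error at least $1/2-C\pi\sqrt x$.

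**Step 3: the oracle in Configuration 1.** Use $g(y)=\sum_k\omega_ke^{ky-k^2}$ in (3), so that $M\ge0$ always. Write $|\omega|=\sum_k\omega_k$. Given $\omega\neq0$,
$$E\eta_jg(Y_j)=p^{-1/2}\sum_{k,l}\omega_k\omega_l\,l\,e^{-(k-l)^2/2}\ge\frac{K|\omega|}{\sqrt p},\qquad Eg(Z_j)^2=\sum_{k,l}\omega_k\omega_le^{-(k-l)^2/2}\le3|\omega| .$$
Since $k^2\le L/100$, we also have
$$E(\eta_j^2+1_{\{\eta_j\ne0\}})g(Y_j)^2\le Cp^{-0.4},\qquad Eg(Y_j)^4\le Cp^{0.2}.\tag{4}$$
By Chebyshev's inequality, the following all hold outside an event of probability $4/(\pi K)+Cp^{-0.4}$:
$$|\omega|\ge\pi K/2,\qquad\sum_j\eta_jg(Y_j)\ge\sqrt p\,K|\omega|/2,\qquad\sum_jg(Y_j)^2\le5p|\omega|.$$
They imply $\sqrt hM\ge\sqrt{\pi x}/9$. Therefore
$$\mathcal R_1\ge\mathcal R_0\ge\Big(1-\frac4{\pi K}-Cp^{-0.4}\Big)\Big\{\Phi\Big(\frac{\sqrt{\pi x}}9\Big)-\frac12\Big\}-C\pi\sqrt x .$$

Take $\pi=\pi_0\min(1,x^{-3/4})$ for a small constant $\pi_0$. As $x\le K$, the product $\pi K\ge\pi_0K^{1/4}$ is large. The right side is then at least $(c\sqrt{\pi_0}-C\pi_0)\min(1,\sqrt x)\ge c'\min(1,r_0)$. It tends to $1/2$ if $x\to\infty$, which holds when $n\to\infty$ and $r_0\to\infty$.

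This settles $\iota=0$. It also settles $\iota=1$ unless $p$ is large and $L^{5/4}\le n\le L^{5/2}$. In that range we use Configuration 2, and now write $x=L^2/n\in[L^{-1/2},L^{3/4}]$. Note that $\epsilon\le L^3p^{-1/2}$.

**Step 4: the oracle in Configuration 2.** Use $g(y)=e^{ty-t^2}$. Then $pE\eta_jg(Y_j)=z\sqrt{p/h}$ and $Eg(Y_j)^2=1+O(p^{-0.4})$, and (4) holds. By Chebyshev's inequality, $\sqrt hM\ge z(1-Cp^{-0.1})$ with probability $1-O(p^{-0.2})$. Hence
$$EW^*\le\Phi(-z)+Cp^{-0.1}.$$

**Step 5: all classifiers in Configuration 2.** Write the $j$th variance as $n/\|Z'_j\|^2$, with $Z_j'\sim N(0,I_n)$. Append $Z'_j$ to the $2n+1$ standardized training and test values of feature $j$. After a fixed rotation, this vector has law $N(\eta_j(e_1\pm\sqrt he_2),I_N)$, where $N=3n+1$. The observed values are a function of its direction $u_j$. We may therefore give the classifier $u_1,\dots,u_p$.

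Let $v_\pm=t(e_1\pm\sqrt he_2)$ and $s=\|v_\pm\|^2=t^2(1+h)$. Let $\chi,\chi'$ be independent chi variables with $N$ degrees of freedom. Write $E_0$ for expectation under the uniform law on the sphere. Relative to that law, $u_j$ has density $1-\epsilon+\epsilon\ell_\pm$, where
$$\ell_\pm(u)=Ee^{\chi\langle v_\pm,u\rangle-s/2}.$$
We use the expansion $E_0e^{\langle y,u\rangle}=\sum_k\|y\|^{2k}/(2^kk!\,E\chi^{2k})$ and the bound $\|\chi v_++\chi'v_-\|^2\ge s(\chi+\chi')^2/(1+h)$. They give
$$E_0\ell_\pm^2=e^sE\beta_J,\qquad E_0\ell_+\ell_-\ge e^sE\{\beta_J(1+h)^{-J}\},\qquad\beta_k=\frac{E\{(\chi+\chi')/2\}^{2k}}{E\chi^{2k}},$$
with $J\sim\text{Poisson}(2s)$. Now $1-(1+h)^{-J}\le Jh/(1+h)$ and $EJ\beta_J=2sE\beta_{J+1}$. Therefore
$$V:=p\epsilon^2E_0(\ell_+-\ell_-)^2\le4z^2e^{ht^2}E\beta_{J+1}.$$

From $\{(\chi+\chi')/2\}^2\le(\chi^2+\chi'^2)/2$ we get
$$\beta_k\le\prod_{i=0}^{k-1}\frac{N+i}{N+2i}.$$
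This product is at most $1$, and it is at most $e^{-cx}$ for $k\ge t^2$. Also $P(J<t^2)\le p^{-c}$ and $ht^2\le x/L$. In our range of $x$, it follows that $\sqrt V/2\le ze^{-c_1x}$ for an absolute $c_1>0$.

The log likelihood ratio of the two labels is a sum of $p$ independent copies of
$$\zeta=\log\frac{1-\epsilon+\epsilon\ell_+}{1-\epsilon+\epsilon\ell_-}.$$
With $F=1+\ell_++\ell_-$, we have $|\zeta|\le2\epsilon F$ and $|\zeta-\epsilon(\ell_+-\ell_-)|\le2\epsilon^2F^2$. Jensen's inequality gives $E_0F^4\le Ce^{6s}\le Cp^{0.06}$. Writing $E_+$ for expectation under class 1, symmetry gives $E_+\zeta=\frac\epsilon2E_0(\ell_+-\ell_-)\zeta$. So the sum has mean $V/2+O(p^{-0.4})$ and variance $V+O(p^{-0.4})$, and $pE_+|\zeta|^3=O(p^{-0.4})$.

The Bayes error is $\frac12E_+\min(1,e^{-\sum\zeta})$, the mean of a Lipschitz function of the sum. Smooth this function at scale $p^{-0.1}$ and apply Lindeberg's replacement argument. The sum may then be replaced by $N(V/2,V)$ at a cost $O(p^{-0.1})$, and for this normal law the expression equals $\Phi(-\sqrt V/2)$. With Step 4,
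$$\mathcal R_1\ge\Phi\big(-(1+x)e^{-c_1x}\big)-\Phi(-1-x)-Cp^{-0.1}.$$
This is at least $c\min(1,x)$, and it tends to $1/2$ as $x\to\infty$. Together with Step 3, it proves the claims for $\iota=1$.

Finally, all variances lie in $[1/2,2]$ except with probability $2pe^{-cn}\le1/p$. Conditioning on this event does not affect the bound. $\blacksquare$

## Appendix B. Derivation of the Lemmas

### B.1 Regularized posterior means

For $g\in\mathcal G$ define the envelope $e_g=|g|+g'/b$.

**Lemma 3.** *The following hold uniformly over $g\in\mathcal G$.*

*(i) $|g(y)-y|\le Cb$, $\ \rho\le g'\le CL$, and $|g''|\le Cb\,g'$.*

*(ii) For $a>0$ and $\bar a=\max(a,1/a)$,*
$$e_g(ay)\le\bar a^{CL}e_g(y),\qquad|g(ay)-g(y)|\le CL(\log\bar a)\,\bar a^{CL}e_g(y).$$

*(iii) For $0<\epsilon\le1/2$ there is $\mathcal N_\epsilon\subset\mathcal G$ with $\log|\mathcal N_\epsilon|\le Cb\,\epsilon^{-3/2}$ such that each $g$ has a $\tilde g\in\mathcal N_\epsilon$ with $|g-\tilde g|+|g'-\tilde g'|/b\le\epsilon\,e_g$ on $\mathbb R$.*

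*Proof.* (i) Let $\bar H=H+\rho\,\mathrm{Leb}$. Then $g,g',g''$ are the mean, variance and third central moment of the posterior proportional to $\phi(y-t)\bar H(dt)$. This posterior has an $N(y,1)$ component of weight at least $\rho$, so $g'\ge\rho$. For a large constant $C_1$, the posterior mean of $|t-y|^31_{\{|t-y|>C_1b\}}$ is at most
$$\rho^{-1}\sup_{|x|>C_1b}|x|^3\phi(x)+\int_{|x|>C_1b}|x|^3\phi(x)\,dx\le\rho .$$
This gives the upper bounds on $|g-y|$ and $g'$. It also gives $|g''|\le Cbg'+C\rho\le Cbg'$.

(ii) By (i), $|e_g'|\le Cg'$ almost everywhere. Also $|y|g'(y)\le CLe_g(y)$: for $|y|\le Cb$ use $g'\le be_g$, and otherwise use $|y|\le2|g(y)|$ and $g'\le CL$. Now integrate with respect to $\log a$.

(iii) It suffices to treat small $\epsilon$, with error $C\epsilon e_g$. Put $B=b/\epsilon$ and $\ell(y)=\int e^{ty-t^2/2}\bar H(dt)$, so that $g=\ell'/\ell$. Both $\ell$ and
$$g'\ell^2=\tfrac12\iint(t-s)^2e^{(t+s)y-(t^2+s^2)/2}\,\bar H(dt)\bar H(ds)$$
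are log-convex. So $\log g'$ is the difference of the convex functions $\log g'+2\int_0^yg$ and $2\int_0^yg$. By (i), on $[-B,B]$ both are $CB$-Lipschitz and bounded by $CB^2$. Such convex functions have sup-norm $\epsilon$-entropy at most $CB/\sqrt\epsilon$ (Bronshtein, 1976).

Each $g$ has a unique zero $y_0\in[-Cb,Cb]$. We can therefore split $\mathcal G$ into at most $\exp(Cb\epsilon^{-3/2})$ cells, within which $\log g'$ varies by at most $\epsilon$ on $[-B,B]$ and $y_0$ varies by at most $\epsilon/b$. Choose one representative of each cell.

For $g,\tilde g$ in one cell, on $[-B,B]$ we have
$$|g'-\tilde g'|\le2\epsilon g',\qquad|g-\tilde g|\le2\epsilon|g|+|\tilde g(y_0)|.$$
By (i), $g'\asymp g'(y_0)$ within distance $1/b$ of $y_0$. Hence $|\tilde g(y_0)|\le C\epsilon g'(y_0)/b$. As $g$ is increasing, the same fact gives $g'(y_0)/b\le Ce_g(y)$ for all $y$. This proves the claim on $[-B,B]$. Outside that interval the error is at most $Cb\le C\epsilon|y|\le C\epsilon e_g(y)$. $\blacksquare$

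### B.2 Moment bounds

Work under the assumptions of Lemma 2. Statements involving only $Y$ need no assumption on $n$.

If $\iota=1$, then $a_j^{-2}\sim\chi_\nu^2/\nu$, and $\log Ea_j^s\le C(s^2+|s|)/\nu$ for $|s|\le\nu/2$. It follows that
$$\|a_j-1\|_{8L}\le Cb/\sqrt n,\qquad\|\log\bar a_j\|_4\le C/\sqrt n,\qquad\|\bar a_j^{CL}\|_4\le C'.\tag{5}$$
Any $p$ random variables satisfy $\|\max_j|V_j|\|_{8L}\le C\max_j\|V_j\|_{8L}$. This proves Lemma 2(a).

Call $\psi\ge0$ *tame* if $|\psi(y)-|y||\le Cb$ for all $y$. The functions $|g|$ and $e_g$ are tame. For tame $\psi$ and any random variable $V$,
$$|\eta_j|\le\|\psi(T_j)\|_2+Cb,\qquad\|V\psi(T_j)\|_2\le C\|V\|_{8L}\{\|\psi(T_j)\|_2+1/p\}.\tag{6}$$
The first bound holds because $\|T_j\|_2\ge|\eta_j|$. It implies $\|\psi(T_j)\|_4\le Cbp\{\|\psi(T_j)\|_2+1/p\}$. The second then follows from Hölder's inequality in the form
$$\|V\psi\|_2\le\|V\|_{8L}\|\psi\|_2^{1-1/(2L)}\|\psi\|_4^{1/(2L)}.$$
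Both bounds in (6) also hold with $Y_j$ in place of $T_j$.

For a fixed function $\psi$, write $[\psi]^2=\sum_jE\psi(T_j)^2$ and $[\psi]_0^2=\sum_jE\psi(Y_j)^2$. Stein's identity gives $Eg'(Y_j)^2=E\{Z_j\,gg'(Y_j)-gg''(Y_j)\}$. Hence $\|g'(Y_j)\|_2\le\|(|Z_j|+Cb)g(Y_j)\|_2$, and (6) yields
$$[e_g]_0\le C([g]_0+1).\tag{7}$$
By Lemma 3(ii), (5) and the independence of $a_j$ and $Y_j$,
$$[e_g]\le C([g]_0+1),\qquad\Big\{\sum_jE\big(g(T_j)-g(Y_j)\big)^2\Big\}^{1/2}\le\frac{C\iota L}{\sqrt n}([g]_0+1).\tag{8}$$
For large $C_0$ the second bound gives $[g]_0\le2[g]+1$. Therefore
$$[e_g]\le C([g]+1).\tag{9}$$

Let $g_*=g_G$ and $w=\rho/(f+\rho)$. The posterior under $G+\rho\,\mathrm{Leb}$ mixes the posterior under $G$ with $N(y,1)$, giving the latter weight $w$. So $|g_*-m|$ and $|g_*'-m'|$ are at most $w\{1+E(Z^2\mid y)\}$, where $Z$ is the noise in the scalar model with prior $G$. Also
$$\int w^4f\le\sqrt\rho\int\sqrt f\le C\sqrt{\rho p}=Cp^{-2}.$$
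The Cauchy–Schwarz inequality, followed by (7) and (6), gives
$$[g_*-m]_0+[g_*'-m']_0\le C,\qquad[m']_0^2\le CL(S+1),\qquad\max_j|\eta_j|\le\sqrt S+Cb.\tag{10}$$
In particular, $\|T_j-\eta_j\|_{8L}\le Cb\gamma$.

### B.3 Proof of Lemma 2(b) and (c)

**A self-normalized bound.** Let $\zeta_j$ be a centered, square integrable function of the training values of feature $j$. Put $V=\sum_j(\zeta_j^2+E\zeta_j^2)$ and $U=|\sum_j\zeta_j|/\sqrt V$. We claim that
$$Ee^{U^2/(8\lambda)}\le2.\tag{11}$$

We use Theorem 1 of Chen et al. (2015). It states that, for jointly Gaussian standard vectors with joint covariance at most $\lambda I$, nonnegative functions $F_j$ of the individual vectors satisfy $E\prod_jF_j\le\prod_j\|F_j\|_\lambda$. For related work on empirical Bayes under such dependence, see Han and Zhang (2026).

Since $e^{x-x^2/2}\le1+x+x^2/2$, this theorem gives $E\exp(s\sum_j\zeta_j-\lambda s^2V/2)\le1$ for all real $s$. Following de la Peña et al. (2004), integrate over $s\sim N(0,1/(\lambda v))$, where $v=\sum_jE\zeta_j^2$. The result is
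$$E\sqrt{\frac v{V+v}}\exp\frac{(\sum_j\zeta_j)^2}{2\lambda(V+v)}\le1 .$$
As $v\le V$ and $EV=2v$, the Cauchy–Schwarz inequality gives (11). Consequently the maximum of $k$ such variables $U$ has $L^8$ norm at most $C\sqrt{\log(2k)}$.

**Comparison of norms.** For a tame $\psi$, take $\zeta_j=\psi(T_j)^2-E\psi(T_j)^2$. We have $|\psi(T_j)-\|\psi(T_j)\|_2|\le Cb\gamma+|T_j-\eta_j|$. Put $M=b\gamma+\max_j|T_j-\eta_j|$, so that $\|M\|_8\le Cb\gamma$. By (6),
$$\big|\|\psi\|_T^2-[\psi]^2\big|\le CUM(\|\psi\|_T+[\psi]+1),\qquad\text{hence}\qquad\big|\|\psi\|_T-[\psi]\big|\le1+CUM .$$
Fix a small constant $\epsilon_0$. Let $\Xi_1$ be the largest of these last bounds over $\psi=|\tilde g|$ and $\psi=e_{\tilde g}$, for $\tilde g\in\mathcal N_{\epsilon_0}$. Then $\|\Xi_1\|_4\le Cb^{3/2}\gamma=C\kappa\gamma$.

Put $F(g)=\|e_g\|_T+[e_g]$, and let $\tilde g\in\mathcal N_{\epsilon_0}$ approximate $g$. By (9),
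$$F(g)\le2F(\tilde g)\le C([\tilde g]+\Xi_1)\le C\{\|g\|_T+\epsilon_0F(g)+\Xi_1\},$$
where $C$ does not depend on $\epsilon_0$. For small $\epsilon_0$ we obtain
$$F(g)\le C(\|g\|_T+\Xi_1)\qquad\text{for all }g\in\mathcal G.\tag{12}$$

**Part (b).** The linear functional $\xi=\hat A-A$ is
$$\xi(\psi)=\sum_j\{a_jZ_j\psi(T_j)-k_\psi(T_j)\}.$$
Its terms are centered. Indeed, Stein's identity gives $Ea_jZ_j\psi(T_j)=Ea_j^2\psi'(a_jY_j)$, which settles $\iota=0$. For $\iota=1$, let $u$ be independent of the data, with density $(\nu-2)u^{1-\nu}$ on $(1,\infty)$. Then $u^{-2}\sim\mathrm{Beta}(\nu/2-1,1)$. By the beta–gamma relation, $ua_j$ has the $a_j^2$-biased law of $a_j$. Since $Ea_j^2=\nu/(\nu-2)$, we get $Ek_\psi(T_j)=Ea_j^2\psi'(a_jY_j)$.

Given $g$, take approximations $g_i\in\mathcal N_{2^{-i}}$ for $i\ge1$. Put $g_0=0$ and $\psi_i=g_i-g_{i-1}$, so that $|\psi_i|+|\psi_i'|/b\le3\cdot2^{-i}e_g$. By Lemma 3(ii), $|k_{\psi_i}|\le C2^{-i}be_g$, because $\nu/L$ is large when $\iota=1$. Thus the $j$th term of $\xi(\psi_i)$ is at most $C2^{-i}(b+|a_jZ_j|)e_g(T_j)$ in absolute value. The same bound for $g-g_i$ shows that $\xi(g)=\sum_i\xi(\psi_i)$.

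Let $U_i$ be the maximum of $U$ over all possible $\psi_i$. Then $\|U_i\|_8\le C\sqrt b\,2^{3i/4}$. By (6),
$$|\xi(g)|\le\Xi_2\{F(g)+1\},\qquad\Xi_2=C\big(b+\max_j|a_jZ_j|\big)\sum_i2^{-i}U_i,\qquad\|\Xi_2\|_4\le C\kappa .$$
With (12), this proves (b) for $\Xi=C\Xi_2(1+\Xi_1/\kappa)$.

**Part (c).** We may assume $S\ge1$. Write $\hat Q(g_*)=2\xi(g_*)+\sum_jq_j$, where $q_j=2\eta_ja_jg_*(T_j)-g_*(T_j)^2$. Let $y$ have density $f$, independently of $a=a_1$. By (5), (8) and (10),
$$E\sum_jq_j=pE\{a^2m(y)^2\}-pE\{g_*(ay)-a\,m(y)\}^2\ge S-C-C\iota SL^2/n .$$

Next we bound the variances. Let $C_2$ be a large constant. If $|\eta_j|\le C_2b$, then (6) gives $\|q_j\|_2\le Cb\{\|g_*(T_j)\|_2+1/p\}$. Otherwise write $q_j=a_j^2\eta_j^2-\{g_*(T_j)-a_j\eta_j\}^2$. Its standard deviation is at most
$$C(\eta_j^2/\sqrt n+L)\le Cb\gamma|\eta_j|\le Cb\gamma\|g_*(T_j)\|_2 .$$
Hence $\sum_j\operatorname{Var}q_j\le CL\gamma^2S$. By (6), (8) and (10), the variances of the terms of $\xi(g_*)$ sum to at most $CLS$.

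Now (11) and the Cauchy–Schwarz inequality give $E|\hat Q(g_*)-E\hat Q(g_*)|\le Cb\gamma\sqrt S$. Part (c) follows from $(\sqrt S-\sqrt{\hat S})_+\le(S-\hat Q(g_*))_+/\sqrt S$. $\blacksquare$

### B.4 Proof of Lemma 1

We follow the strategy of Han et al. (2025) and Liang and Han (2025), who compare oracles through the divergence of a permutation mixture from the product of its marginals. Here we need a bound in terms of $S$, with no restriction on $\eta$. Let
$$\Delta_t=\mathrm{KL}\Big(\operatorname{law}(Y^t)\,\Big\|\,\bigotimes_j\operatorname{law}(Y^t_j)\Big).$$

**Step 1: $\Delta_1\le C(b+\sqrt{S/b})$.** Write $Y=Y^1$. By the chain rule and data processing, $\Delta_1\le\sum_jI(Y_j;\vartheta_1,\dots,\vartheta_{j-1})$. Given these coordinates, the density $f_k$ of $Y_j$ is an average of $\phi(\cdot-\eta_i)$ over a uniformly random set of $k=p-j+1$ indices. Define
$$u(y)=\frac{\operatorname{Var}\phi(y-\vartheta_1)}{f(y)}\le E\{\phi(y-\vartheta_1)\mid Y_1=y\}\le\min\{1,pf(y)\}.$$
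Then $Ef_k=f$ and $\operatorname{Var}f_k\le uf/k$. Jensen's inequality gives $Ef_k\log(f_k/f)\le f\log\{1+u/(kf)\}$. Bounding the sum over $k$ by an integral,
$$\Delta_1\le\int\Psi(y)\,dy,\qquad\Psi=u\{1+\log(1+pf/u)\}\le C\min(\sqrt{pf},\,L\sqrt u).$$

For a large constant $C_3$, we have $|y|\le2|g_*(y)|$ on $|y|>C_3b$. By the Cauchy–Schwarz inequality and (10), this region contributes at most
$$C\int_{|y|>C_3b}\sqrt{pf}\,\frac{|g_*|}{|y|}\le\frac{C(\sqrt S+1)}{\sqrt b}.$$
The region $|y|\le C_3b$ contributes at most $CLb$, which suffices if $S\ge L^{7/2}$.

Suppose now that $S<L^{7/2}$, and put $s=E\vartheta_1^2$. From $s=EY_1m(Y_1)\le\sqrt{(1+s)S/p}$ we get $s\le Cp^{-1/3}$. Jensen's inequality then gives $f(y)\ge ce^{-y^2}$. For $|y|\le b/2$, it follows that $u\le s/f\le Cp^{-1/12}$.

For $y>b/2$, let $\vartheta_1^-$ be the negative part of $\vartheta_1$. The monotone likelihood ratio property gives $E(\vartheta_1^-\mid Y_1=y)\le E(\vartheta_1^-\mid Y_1=0)\le Cp^{-1/6}$. By Markov's inequality,
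$$u\le\phi(y/2)+P(\vartheta_1>y/2\mid Y_1=y)\le Cp^{-1/32}+4|m(y)|/b .$$
The case $y<-b/2$ is symmetric.

So at every $y$, either $u\le Cp^{-1/32}$ or $u\le8|m|/b$. In the first case $\Psi\le C$. In the second,
$$\Psi\le u\{1+3\log(1/u)\}+\log(1+64pfm^2/L)\le C+8\sqrt{pf}\,|m|/b .$$
Integrating over $|y|\le C_3b$ and using the Cauchy–Schwarz inequality completes Step 1.

**Step 2: the gap between the oracles.** Let $S_t=\sum_jE\{E(\vartheta_j\mid Y_j^t)\}^2$, so that $tS_t=S(\sqrt t\,\eta)$. Put
$$v_j=\operatorname{Var}(\vartheta_j\mid Y_j^t),\qquad V_j=\operatorname{Var}(\vartheta_j\mid Y^t),\qquad\beta_j=m_j^t-E(\vartheta_j\mid Y^t_j).$$
Then $J_t:=\bar S_t-S_t=\sum_jE\beta_j^2\ge0$, and (1) gives $\Delta_t'=J_t/2$. For $t\ge1$, (1) and (10), applied to $\sqrt t\,\eta$, give $0\le S_t'=\sum_jEv_j^2\le CL(S_t+1)$. Hence
$$S\le S_{1+\tau}\le S+CL\tau(S+1)\qquad(0\le\tau\le3/L).\tag{13}$$

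By (1) and the law of total variance,
$$J_t'\ge\sum_jE(V_j^2-v_j^2)\ge2\sum_jEv_j(V_j-v_j)=-2\sum_jEv_j\beta_j^2 .$$
Since $\vartheta_j=(Y_j^t-B_j^t)/t$, Jensen's inequality gives $Ee^{v_j/4}\le\sqrt2$ and $\|\beta_j\|_4\le C$ for $t\ge1$. Truncating $v_j$ at $CL$ yields $(J_t+1)'\ge-CL(J_t+1)$.

For $1\le t\le1+2/L$ we conclude that
$$J_t\le C+CL\int_t^{t+1/L}J_s\,ds\le C+CL\,\Delta_{t+1/L}\le C(\kappa^2+\kappa\sqrt S).$$
The last inequality uses Step 1 for $\sqrt{t+1/L}\;\eta$, together with (13). Adding this bound to (13) proves the lemma. $\blacksquare$
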